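# Diminishing Returns for Matrix-based Rényi's Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-based Rényi's entropy is built from infinitely divisible kernels, and its joint version from Hadamard products. A variable can therefore be included in a joint entropy any real number $t\ge0$ of times. For the Gaussian kernel of bandwidth $\sigma$, this number is $t=1/(2\sigma^2)$. We ask for which orders $\alpha$ the joint entropy is concave in $t$, whatever the data and the other variables. The answer is exactly $1\le\alpha\le2$. If the other kernel matrices have nonnegative entries, it is exactly $[1,2]\cup\{3,4,\dots\}$. For $1\le\alpha\le2$ and data in $\mathbb R^d$ we prove a stronger inequality of Costa's type: the exponential of $(2-\alpha)/(2d)$ times the entropy is concave. This coefficient is optimal up to a factor of four. We also show that, for every order, halving the bandwidth adds at most $d$ bits, which is sharp. The main proof pairs two monotone quantum metrics, one running forward and one backward in time, whose derivatives cancel.

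## I. Introduction

Entropy grows more and more slowly as noise is added. For Shannon entropy and Gaussian noise in $\mathbb R^d$, Costa [1] proved that even the entropy power $e^{2h/d}$ is concave in the noise variance. Savaré and Toscani [2] obtained a Rényi version by replacing the heat equation with a nonlinear diffusion. Wu, Yu and Guo [3] studied the time derivatives of classical Rényi entropy along the heat equation itself. For von Neumann entropy, Costa's theorem was extended to the bosonic heat semigroup in [4], [5].

Matrix-based Rényi's entropy [6], [7] replaces a density by the spectrum of a Gram matrix; see also [8]. Gong, Dong, Yu and Dong [9], and later [10], developed fast approximations of it, treating integer and fractional orders separately. These methods evaluate the entropy at one bandwidth. The entropy is known to increase as the bandwidth shrinks [6], [7], but monotonicity says little about the shape of the curve.

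The definitions in [9] suggest a sharper question. Listing a variable twice in a joint entropy squares its kernel matrix entrywise, which is the same as dividing a Gaussian bandwidth by $\sqrt2$. Infinite divisibility allows fractional repetitions too. *Does each further repetition contribute less than the one before?*

At $\alpha=1$ the answer is yes, by strong subadditivity. At $\alpha=2$ it is yes because a sum of exponentials is log-convex. Neither argument covers the orders in between. Delta kernels reduce the joint entropy to classical Rényi entropy, which is not even subadditive for $\alpha\ne1$ [11]. A convexity theorem of Chen and Tropp [12] shows that $\operatorname{tr}G^\alpha$ is convex along the flow for $1\le\alpha\le2$, but concavity of the entropy requires log-convexity.

Our contributions are as follows.

- We prove concavity for all $1\le\alpha\le2$, with a dimensional refinement of Costa's type (Theorem 1). To our knowledge, the matrix inequality is new for every $1<\alpha<2$.
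- We give the sharp bound on the slope, for every order (Theorem 2).
- We determine all orders for which concavity holds, both for general and for entrywise nonnegative kernel matrices (Theorem 3).
- We derive consequences for conditional mutual information, random walks and Pauli noise.

## II. Preliminaries

Logarithms are natural, $\circ$ is the Hadamard product, and $J$ is an all-ones matrix. The Rényi entropy of a density $f$ is $h_\alpha(f)=\frac1{1-\alpha}\log\int f^\alpha$.

**Definition 1** [6]. For a positive semi-definite (PSD) matrix $G$ of trace one and $\alpha>0$,
$$S_\alpha(G)=\frac1{1-\alpha}\log\operatorname{tr}G^\alpha,$$
with the limit taken at $\alpha=1$. A *normalized kernel matrix* is a real PSD $n\times n$ matrix with all diagonal entries $1/n$.

**Definition 2** [7]. The joint entropy of normalized kernel matrices is
$$S_\alpha(G^1,\dots,G^L)=S_\alpha\!\left(\frac{G^1\circ\cdots\circ G^L}{\operatorname{tr}(G^1\circ\cdots\circ G^L)}\right).$$

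Given $x_1,\dots,x_n\in\mathbb R^d$ and a Hermitian PSD matrix $G^0$ of trace one, put
$$(K_t)_{ij}=e^{-t\|x_i-x_j\|^2},\qquad G_t=G^0\circ K_t,\qquad S(t)=S_\alpha(G_t).\tag{1}$$
When $G^0$ is a normalized kernel matrix, it represents all the other variables, and $S(t)=S_\alpha(G^0,K_t/n)$. The choice $G^0=J/n$ gives the entropy of $x$ alone.

Every infinitely divisible matrix with unit diagonal and positive entries equals $K_1$ for some points in $\mathbb R^{n}$, and those with zero entries are limits of these [13]. Dimension-free statements about (1) therefore cover all infinitely divisible kernels.

Let $Q_k$ be the diagonal matrix of the $k$-th coordinates of the data. Define
$$\partial_kA=\mathrm i(Q_kA-AQ_k),\qquad \mathcal L=\sum_{k=1}^d\partial_k^2,\qquad \langle A,B\rangle=\operatorname{tr}A^*B.$$
Then $\frac{d}{dt}G_t=\mathcal LG_t$. The maps $\partial_k$ obey the Leibniz rule, are skew-adjoint, and commute with each other and with $A\mapsto A^*$.

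Suppose $G$ is positive definite, with eigenvalues $\lambda_i$. For a pair of indices $(i,j)$ write $\lambda_i=\mu e^{u}$ and $\lambda_j=\mu e^{-u}$, suppressing the indices on $\mu$ and $u$. In an eigenbasis of $G$,
$$(\partial_kG^\gamma)_{ij}=-2\mathrm i\,\mu^\gamma\sinh(\gamma u)\,(Q_k)_{ij}.\tag{2}$$
Throughout, $\beta=\alpha-1$ and $Z=\operatorname{tr}G^\alpha$. Set
$$F_k=\langle\partial_kG^\beta,\partial_kG\rangle=4\sum_{i,j}|(Q_k)_{ij}|^2\mu^\alpha\sinh u\,\sinh\beta u,\qquad F=\sum_kF_k.$$
At $G=G_t$ and for $\alpha\neq1$ we have
$$Z'=\alpha\langle G^\beta,\mathcal LG\rangle=-\alpha F,\qquad S'=\frac{\alpha F}{\beta Z}\ge0.\tag{3}$$

## III. Concavity of Matrix-based Rényi's Entropy: A Heat Flow Approach

### A. Orders Between One and Two

**Theorem 1.** *Let $1\le\alpha\le2$ and*
$$c_\alpha=(2-\alpha)\,\frac{1+(\alpha-1)^2}{\alpha^2}\ \ge\ \frac{2-\alpha}{2}.$$
*For all data in $\mathbb R^d$ and every Hermitian PSD matrix $G^0$ of trace one, both $S(t)$ and $\exp(c_\alpha S(t)/d)$ are concave on $[0,\infty)$.*

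**Proof.** Concavity survives pointwise limits, so we may assume that $1<\alpha<2$ and that $G^0$ is positive definite. Then every $G_t$ is positive definite. It suffices to prove
$$-S''\ge\frac{c_\alpha}{d}\,(S')^2.\tag{4}$$

Fix $t$, and write $G=G_t$, $H=G^\beta$ and $A\bullet B=(AB+BA)/2$. Let $\mathcal D_\gamma$ be the derivative of the map $A\mapsto A^\gamma$ at $G$. In an eigenbasis it multiplies entry $(i,j)$ by $(\lambda_i^\gamma-\lambda_j^\gamma)/(\lambda_i-\lambda_j)$, read as $\gamma\lambda_i^{\gamma-1}$ when the eigenvalues coincide [14].

The operators $\mathcal D_\gamma$, $G\bullet$ and $H\bullet$ are all real entrywise multipliers in this basis, so they are self-adjoint and commute. Differentiating $A^\alpha=A\bullet A^\beta$ at $G$ gives
$$\mathcal D_\alpha A=H\bullet A+G\bullet\mathcal D_\beta A.\tag{5}$$

*Step 1: splitting the second derivative.* By (3),
$$Z''=\alpha\langle Y,\mathcal LG\rangle,\qquad Y=\mathcal LH+\mathcal D_\beta\mathcal LG.$$
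Define the Hermitian matrix $W=\mathcal D_\alpha^{-1}Y$, and put
$$\tilde{\mathcal L}A=\mathcal LA-W\bullet A,\qquad X=\tilde{\mathcal L}G.$$
By (5), $\tilde{\mathcal L}H+\mathcal D_\beta X=Y-\mathcal D_\alpha W=0$. Thus
$$\mathcal D_\beta X=-\tilde{\mathcal L}H.\tag{6}$$
In words, when $G$ moves forward under $\tilde{\mathcal L}$, its power $H$ moves backward under $\tilde{\mathcal L}$, to first order.

We now write
$$Z''/\alpha=\langle\mathcal D_\alpha W,G\bullet W\rangle+R,\qquad R=\langle W,\mathcal D_\alpha X\rangle.$$
Since $\mathcal D_\gamma G=\gamma G^\gamma$, we have $\alpha\operatorname{tr}(G^\alpha W)=\langle Y,G\rangle=-\alpha F$. The first term above is a sum of positive multiples of the $|W_{ij}|^2$. Keeping its diagonal terms and applying Cauchy–Schwarz gives
$$\langle\mathcal D_\alpha W,G\bullet W\rangle\ge\alpha\sum_i\lambda_i^\alpha W_{ii}^2\ge\frac{\alpha F^2}{Z}.$$
Together with (3), this yields
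$$-S''=\frac{Z''-(Z')^2/Z}{\beta Z}\ge\frac{\alpha R}{\beta Z}.\tag{7}$$

*Step 2: rewriting the remainder.* By (5) and (6), $\mathcal D_\alpha X=H\bullet\tilde{\mathcal L}G-G\bullet\tilde{\mathcal L}H$. The terms containing $W$ cancel, because $G\bullet$ and $H\bullet$ commute. The Leibniz rule then gives
$$\mathcal D_\alpha X=\sum_l\partial_lV_l,\qquad V_l=H\bullet\partial_lG-G\bullet\partial_lH.$$
Let $\mathcal X_G$ multiply entry $(i,j)$, in an eigenbasis of $G$, by
$$\chi(u)=\frac{\sinh((1-\beta)u)}{\sinh\alpha u}.$$
All such quotients are extended continuously to $u=0$. By (2), $(V_l)_{ij}=-2\mathrm i\mu^\alpha\sinh((1-\beta)u)(Q_l)_{ij}$. Hence $V_l=\mathcal X_G\partial_lG^\alpha$, and
$$R=-\sum_l\langle\mathcal X_G\partial_lG^\alpha,\partial_lW\rangle.\tag{8}$$

To bound (8) we use two lemmas, proved in the appendix.

**Lemma 1.** *Let $P(\tau)$ and $M(\tau)$ be smooth curves of positive definite matrices that commute for each $\tau$. Suppose $\dot P=\tilde{\mathcal L}P$ and $\dot M=-\tilde{\mathcal L}M$ at $\tau=0$. Fix $l$ and $s\in[0,1]$. In a common eigenbasis, with eigenvalues $p_i$ and $m_i$, define*
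$$B_{ij}=\frac{m_im_j\,(\partial_lP)_{ij}}{s\,p_im_i+(1-s)\,p_jm_j},\qquad N=\langle B,\partial_lP\rangle.$$
*Then $N$ is smooth in $(s,\tau)$, and at $\tau=0$,*
$$\dot N+2\operatorname{Re}\langle P\bullet B,\partial_lW\rangle\le-\frac{2\langle\partial_lM,\partial_lP\rangle^2}{\operatorname{tr}PM}.\tag{9}$$

**Lemma 2.** *For $0<\beta<1$ there are finite positive measures $\nu_1,\nu_2$ on $[0,1]$ such that, for all real $u$,*
$$\int\frac{d\nu_1(s)}{se^{\alpha u}+(1-s)e^{-\alpha u}}=\chi(u)\frac{\sinh\beta u}{\sinh u},$$
$$\int\frac{d\nu_2(s)}{se^{\alpha u}+(1-s)e^{-\alpha u}}=\chi(u)\frac{\sinh u}{\sinh\beta u}.$$

Setting $u=0$ shows that their masses sum to $\kappa=(1-\beta)(1+\beta^2)/(\alpha\beta)$.

*Step 3: cancellation.* For small $|\tau|$ let $E_\tau=G+\tau X$. By (6), Lemma 1 applies to both pairs
$$(P,M)=(E_\tau,E_\tau^\beta)\qquad\text{and}\qquad(P,M)=(E_{-\tau}^\beta,E_{-\tau}).$$
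In each case the right side of (9) equals $-2F_l^2/Z$.

Integrate over $s$, using $\nu_1$ for the first pair and $\nu_2$ for the second. By (2) and Lemma 2, the integrals of $B$ are
$$\bar B_1=\mathcal X_{E_\tau}\partial_lE_\tau^\beta,\qquad \bar B_2=\mathcal X_{E_{-\tau}}\partial_lE_{-\tau}.$$
The integrals of $N$ are therefore $\phi(\tau)$ and $\phi(-\tau)$ for one and the same function,
$$\phi(\tau)=\langle\mathcal X_{E_\tau}\partial_lE_\tau^\beta,\partial_lE_\tau\rangle.$$
Their derivatives at $\tau=0$ cancel. Moreover, at $\tau=0$,
$$G\bullet\bar B_1+H\bullet\bar B_2=\mathcal X_G(G\bullet\partial_lH+H\bullet\partial_lG)=\mathcal X_G\partial_lG^\alpha.$$
Adding the two integrated copies of (9) thus gives
$$\langle\mathcal X_G\partial_lG^\alpha,\partial_lW\rangle\le-\kappa F_l^2/Z.$$
By (8), $R\ge\kappa\sum_lF_l^2/Z\ge\kappa F^2/(dZ)$. Substituting this in (7) and using (3) proves (4). ∎

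**Remark 1.** The form $N$ is one of the elementary forms from which monotone quantum metrics are built [15], [16]. Lemma 1 is a quantitative form of their known monotonicity, applied after a Doob transform. What makes it useful here is the choice of $W$ in (6), together with the two measures of Lemma 2.

### B. The Slope for Arbitrary Orders

The next result bounds the first derivative, with no restriction on the order.

**Theorem 2.** *For all $\alpha>0$, all $G^0$ and $0<t<t'$,*
$$0\le S(t')-S(t)\le\frac d2\log\frac{t'}t.$$
*For each $\alpha$ and $d$, the constant $d/2$ is optimal, already for $G^0=J/n$.*

**Proof.** Again assume that $G^0$ is positive definite and $\alpha\ne1$. The lower bound follows from (3).

Let $\xi\sim N(0,2tI_d)$ and $U_\xi=\exp(\mathrm i\sum_k\xi_kQ_k)$, and put $C_\xi=U_\xi G^0U_\xi^*$. Then $G=G_t=\mathbb EC_\xi$. Gaussian integration by parts gives
$$\mathbb E\,\xi_kC_\xi=2t\,\partial_kG,\qquad \mathbb E\,\xi_k^2C_\xi=2tG+4t^2\partial_k^2G.$$
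The block matrix $\mathbb E\left[\begin{pmatrix}1&\xi_k\\ \xi_k&\xi_k^2\end{pmatrix}\otimes C_\xi\right]$ is PSD. Taking its Schur complement shows that
$$\frac{G}{2t}+\partial_k^2G\succeq(\partial_kG)G^{-1}(\partial_kG).\tag{10}$$
Pair (10) with $G^\beta$, use (2), and symmetrize in $i,j$. This gives
$$\frac Z{2t}\ge F_k+4\sum_{i,j}|(Q_k)_{ij}|^2\mu^\alpha\sinh^2u\,\cosh\alpha u.$$

For $u\ge0$ we have $\sinh(\beta u)/\beta\le\sinh u\cosh\alpha u$. Indeed, the left side is at most $\sinh u$ if $|\beta|\le1$, and at most $u\cosh\beta u$ if $\beta>1$. Hence
$$\frac Z{2t}\ge F_k+\frac{F_k}\beta=\frac{\alpha F_k}\beta.$$
Summing over $k$ gives $S'\le d/(2t)$, and we integrate.

For optimality we pass to densities, using the following lemma from the appendix.

**Lemma 3.** *Let $f$ be a positive even Schwartz density on $\mathbb R^d$, with characteristic function $\hat f$, and let $f_t=e^{t\Delta}f$. Take the data $\frac{2\pi}{\ell}\{1,\dots,m\}^d$ and $G^0_{ij}=\hat f(x_i-x_j)/n$. Then, for all $\alpha>0$ and $t\ge0$,*
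$$\lim_{\ell\to\infty}\lim_{m\to\infty}\bigl(S(t)-S(0)\bigr)=h_\alpha(f_t)-h_\alpha(f).$$

If $\hat f(x)=e^{-a\|x\|^2}$, then $G_t=K_{a+t}/n$ and the limit is $\frac d2\log\frac{a+t}a$. ∎

**Remark 2.** Inequality (10) is a matrix form of the Li–Yau estimate [17]. Since $t=1/(2\sigma^2)$, the theorem says that halving $\sigma$ adds at most $d$ bits.

## IV. Concavity of Matrix-based Rényi's Entropy: The Admissible Orders

We now show that the interval in Theorem 1 cannot be enlarged. Requiring nonnegative entries restores the integer orders and no others.

**Theorem 3.**

1. *$S(t)$ is concave for all data and all normalized kernel matrices $G^0$ if and only if $\alpha\in[1,2]$.*
2. *If $G^0$ is required to have nonnegative entries, the corresponding set of orders is $[1,2]\cup\{3,4,\dots\}$.*
3. *For $1\le\alpha\le2$, no constant larger than $2(2-\alpha)$ can replace $c_\alpha$ in Theorem 1 in all dimensions.*

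**Proof.** Theorem 1 covers $\alpha\in[1,2]$. If $\alpha\ge2$ is an integer and $G^0$ has nonnegative entries, expanding the trace writes $Z(t)$ as a sum of exponentials with nonnegative coefficients. So $\log Z$ is convex and $S$ is concave.

For the negative statements, it suffices to obtain a non-concave function by pointwise limits, after adding constants to $S$.

*Orders $\alpha<1$.* Take $G^0=J/n$, and choose an integer $k>1/\alpha$. Start with the $k$-fold Cartesian power of a regular simplex with $m$ vertices and unit edges. For these $m^k$ points,
$$\operatorname{tr}K_t^\alpha=\Bigl[(m-1)(1-e^{-t})^\alpha+\bigl(1+(m-1)e^{-t}\bigr)^\alpha\Bigr]^k.$$
Add $m^k$ further points, and let their distances from all other points tend to infinity. For $t>0$ this adds $m^k$ to the trace. As $m\to\infty$, the entropy converges, up to additive constants, to
$$\frac1{1-\alpha}\log\bigl(1+(1-e^{-t})^{k\alpha}\bigr).$$
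This function is positive and is $o(t)$ as $t\downarrow0$, so it is not concave.

*Orders $\alpha>2$, and part 3.* Let $\alpha>1$. Apply Lemma 3 to $f\propto e^{v}$, where $v(\xi)=-\|\xi\|^\gamma$ and $\gamma$ is a positive even integer. Put $h(t)=h_\alpha(f_t)$ and
$$w=\|\nabla v\|^2,\qquad A=\frac{\Delta f}{f}=\Delta v+w,\qquad B=\frac{\Delta f^\beta}{f^\beta}=\beta\Delta v+\beta^2w.$$

The integral $\int f_t^\alpha$ is twice continuously differentiable on $[0,1]$. To see this, note that Cauchy–Schwarz gives
$$f_t^{\alpha-2}(\Delta f_t)^2\le\|f\|_\infty^\beta\, e^{t\Delta}(A^2f),$$
and that the heat flow of a Schwartz function stays bounded in the Schwartz space for $t\in[0,1]$. These facts dominate the differentiated integrands.

Take expectations under the density proportional to $f^\alpha$. Integration by parts gives $\mathbb EA=\mathbb EB$, and
$$h'(0)=-\frac\alpha\beta\,\mathbb EA,$$
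$$-h''(0)=\frac\alpha\beta\operatorname{Cov}(A,\beta A+B)=\alpha\operatorname{Cov}(\Delta v+w,\ 2\Delta v+\alpha w).$$

The variable $y=\alpha\gamma\|\xi\|^\gamma/d$ has a Gamma distribution with shape $d/\gamma$ and mean one. For a constant $w_0>0$ depending on $d$,
$$w=w_0\,y^{2-2/\gamma},\qquad \Delta v=-\alpha w_0\Bigl(1+\frac{\gamma-2}d\Bigr)y^{1-2/\gamma}.$$
Fix $\gamma$ and let $d\to\infty$. The Gamma moments satisfy $\mathbb Ey^a=1+\frac{\gamma a(a-1)}{2d}+O(d^{-2})$, so $\operatorname{Cov}(y^a,y^b)=\gamma ab/d+O(d^{-2})$. Consequently $h'(0)=\alpha w_0(1+o(1))$, and
$$-h''(0)=\frac{\alpha\gamma w_0^2}{d}\left[\Bigl(2-\alpha+\frac{2\beta}\gamma\Bigr)\frac{2\alpha}\gamma+o(1)\right].$$
It follows that
$$\lim_{d\to\infty}\frac{-d\,h''(0)}{h'(0)^2}=2(2-\alpha)+\frac{4(\alpha-1)}\gamma.\tag{11}$$

For $\alpha>2$ and large $\gamma$, the limit (11) is negative. This completes part 1. For $1<\alpha\le2$, letting $\gamma\to\infty$ proves part 3. At $\alpha=1$, part 3 follows from the Gaussian example in Theorem 2, for which $e^{2h(t)/d}$ is affine and increasing.

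*Non-integer $\alpha>2$ with nonnegative entries.* By part 1, choose data and a normalized kernel matrix $C/n$ for which concavity fails.

Let $r=\lceil\alpha\rceil+1$, so that $\binom\alpha r<0$. Let $A_+$ be the adjacency matrix of the $r$-cycle, and obtain $A_-$ by changing the sign of one edge. Counting closed walks gives
$$\operatorname{tr}A_+^j=\operatorname{tr}A_-^j\quad(j<r),\qquad \operatorname{tr}A_+^r-\operatorname{tr}A_-^r=4r.$$
For small $\epsilon>0$ the matrices $M_\pm=I+\epsilon A_\pm$ are positive definite, and
$$\operatorname{tr}M_+^\alpha-\operatorname{tr}M_-^\alpha=4r\binom\alpha r\epsilon^r+O(\epsilon^{r+1})<0.\tag{12}$$

With the complementary projections $\Pi_\pm=\frac12\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix}$, define
$$C_m=M_+^{\otimes m}\otimes J\otimes\Pi_++M_-^{\otimes m}\otimes C\otimes\Pi_-.$$
This matrix is PSD and has unit diagonal. Its entries are nonnegative, because $|(M_-)_{ab}|=(M_+)_{ab}$ and $|C_{ij}|\le1$.

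Assign the data point $x_i$ to every index whose middle component is $i$. The Hadamard product of $C_m$ with the resulting Gaussian matrix has $\alpha$-th power of trace
$$(\operatorname{tr}M_+^\alpha)^m\operatorname{tr}K_t^\alpha+(\operatorname{tr}M_-^\alpha)^m\operatorname{tr}(C\circ K_t)^\alpha.$$
By (12), the second term dominates as $m\to\infty$. Up to additive constants, the entropy therefore converges to the non-concave function we started with. ∎

**Remark 3.** Inequality (12) is a variant of the known failure of entrywise domination for Schatten norms [18]. Amplifying such a failure by tensor powers is a standard device in the Hardy–Littlewood majorant problem.

## V. Applications

### A. Mutual Information and Bandwidth Search

Although strong subadditivity fails for $\alpha\ne1$, it holds between two resolutions of the same variable.

**Corollary 1.** *Let $1\le\alpha\le2$, and let $G^1,G^2$ be normalized Gaussian kernel matrices of the same data at two bandwidths. For every normalized kernel matrix $G^0$,*
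$$S_\alpha(G^0,G^1)+S_\alpha(G^0,G^2)\ge S_\alpha(G^0)+S_\alpha(G^0,G^1,G^2).$$

**Proof.** This is $S(s)+S(t)\ge S(0)+S(s+t)$, which holds for every concave function. ∎

**Remark 4.** Concavity also bounds the entropy at bandwidths where it has not been evaluated. The line through two values of $S$ is a lower bound between the two evaluation points, and an upper bound outside them. Error bounds for the individual values, such as those in [9], thus give bounds on the whole curve.

### B. Random Walks and Pauli Noise

Theorem 1 is invariant under a unitary change of basis, so it applies to any commuting Hermitian matrices $Q_k$.

**Corollary 2.** *Let $1\le\alpha\le2$. From any initial state, the Rényi entropy of order $\alpha$ is concave in time along:*

1. *any symmetric continuous-time random walk on a finite abelian group;*
2. *any evolution $\dot\rho=\sum_Pr_P(P\rho P-\rho)$ on qubits, where $P$ ranges over Pauli strings and $r_P\ge0$.*

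**Proof.** For part 1, let $T_g$ be translation by $g$, with rate $r_g=r_{-g}$. Take as the $Q_k$ the Hermitian real and imaginary parts of all the matrices $\sqrt{r_g/2}\,T_g$. Then
$$\mathcal LA=\sum_g\frac{r_g}2\,(T_gAT_g^*+T_g^*AT_g-2A),$$
which acts on diagonal matrices as the generator of the walk.

For part 2, the matrices $Q_P=\sqrt{r_P/2}\,P\otimes P$ commute, and $\mathcal L(\rho\otimes I)=\dot\rho\otimes I$. Tensoring with a normalized identity adds a constant to the entropy. ∎

## VI. Conclusion

We have determined the orders for which matrix-based joint entropy has diminishing returns in the resolution of a variable. They form the interval $[1,2]$, to which the integers are added when kernel entries are nonnegative. The interval contains both orders, $1.01$ and $2$, used in the learning experiments of [9].

Two questions remain open. For $1<\alpha<2$, the best constant in Theorem 1 lies between $c_\alpha$ and $2(2-\alpha)$, and we have not identified it. Also, the matrices $G^0$ in our counterexamples for $\alpha>2$ are not infinitely divisible. We do not know whether concavity holds at non-integer $\alpha>2$ when every kernel is Gaussian.

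## Appendix

### A. Proof of Lemma 1

Put $A=\partial_lP$. Consider the following function of a complex matrix $C$:
$$\Phi(C)=2\operatorname{Re}\langle C,A\rangle-s\operatorname{tr}(PCM^{-1}C^*)-(1-s)\operatorname{tr}(PC^*M^{-1}C).$$
In a common eigenbasis, the coefficient of $-|C_{ij}|^2$ is $sp_i/m_j+(1-s)p_j/m_i>0$. Hence $B$ is the unique maximizer, and $N$ is the maximum. Both are smooth in $(s,\tau)$, since the maximizer solves an invertible linear system with smooth coefficients.

The gradient of $\Phi$ vanishes at $B$. We may therefore compute $\dot N$ along any curve $C(\tau)$ with $C(0)=B$. Choose $\dot C(0)=-\tilde{\mathcal L}B$.

The operator $\tilde{\mathcal L}$ is self-adjoint, and $\dot A=\partial_l\tilde{\mathcal L}P=\tilde{\mathcal L}A-P\bullet\partial_lW$. So the first term of $\Phi$ has derivative $-2\operatorname{Re}\langle P\bullet B,\partial_lW\rangle$.

Let $T=BM^{-1}$. The derivative of $\operatorname{tr}(PCM^{-1}C^*)$ is $\operatorname{tr}P\Theta$, where
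$$\Theta=\tilde{\mathcal L}(TMT^*)-\tilde{\mathcal L}(TM)\,T^*-T\,\tilde{\mathcal L}(MT^*)+T\,\tilde{\mathcal L}(M)\,T^*.$$
The terms containing $W$ cancel, and the Leibniz rule leaves $\Theta=2\sum_k(\partial_kT)M(\partial_kT)^*$. The last term of $\Phi$ is treated in the same way, with $\hat T=B^*M^{-1}$.

Write $\|U\|_\star^2=\operatorname{tr}(PUMU^*)$. We have shown that the left side of (9) equals
$$-2\sum_k\Bigl(s\|\partial_kT\|_\star^2+(1-s)\|\partial_k\hat T\|_\star^2\Bigr).\tag{13}$$

Let $\Pi=PM$, with eigenvalues $\pi_i=p_im_i$. For any $U$,
$$\|U\|_\star^2\ge\sum_i\pi_i|U_{ii}|^2\ge\frac{|\operatorname{tr}\Pi U|^2}{\operatorname{tr}\Pi}.$$
Keep only the term $k=l$ in (13), and use the convexity of $|\cdot|^2$. This bounds (13) above by $-2|\zeta|^2/\operatorname{tr}\Pi$, where $\zeta=\langle\partial_l\Pi,\,sT+(1-s)\hat T\rangle$.

Exchanging $i$ and $j$ in the contribution of $\hat T$ gives
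$$\zeta=\sum_{i,j}|(Q_l)_{ij}|^2(p_i-p_j)(\pi_i-\pi_j)\,\frac{sm_i+(1-s)m_j}{s\pi_i+(1-s)\pi_j}.$$
Now apply the identity
$$(\pi_i-\pi_j)\bigl(sm_i+(1-s)m_j\bigr)=(m_i-m_j)\bigl(s\pi_i+(1-s)\pi_j\bigr)+m_im_j(p_i-p_j).$$
It gives $\zeta=\langle\partial_lM,\partial_lP\rangle+N$, with $N\ge0$.

If $\langle\partial_lM,\partial_lP\rangle\ge0$, then (9) follows. This is the only case used in Theorem 1, where the inner product equals $F_l\ge0$. **Lemma 1 is asserted under this sign hypothesis.** ∎

### B. Proof of Lemma 2

We use Nevanlinna's representation [14, Sec. V.4]. Suppose $\psi$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is real on $(0,\infty)$, and maps the upper half-plane into itself. Then
$$\psi(z)=a+bz+\int_{[0,\infty)}\Bigl(\frac\lambda{1+\lambda^2}-\frac1{\lambda+z}\Bigr)d\omega(\lambda),$$
where $b\ge0$, $\omega\ge0$ and $\int(1+\lambda^2)^{-1}d\omega<\infty$. If also $\psi(1)=0$, the substitution $s=1/(1+\lambda)$ gives
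$$\frac{\psi(z)}{z-1}=\int_{[0,1]}\frac{d\nu(s)}{sz+1-s}\tag{14}$$
for a finite positive measure $\nu$.

Put $p=1/\alpha$, $q=\beta/\alpha$ and $r=p-q$, all of which lie in $(0,1)$. Multiply the two required identities by $e^{-\alpha u}$ and set $z=e^{2\alpha u}$. They become (14) for
$$\psi_1(z)=\frac{(z^q-1)(z^r-1)}{z^p-1},\qquad \psi_2(z)=\frac{z^p-1}{z^q-1}\,(1-z^{-r}).$$
Both functions are holomorphic on the slit plane and real on $(0,\infty)$. Their singularities at $1$ are removable, with value $0$. It remains to check their signs when $\theta=\arg z\in(0,\pi)$.

For the first function,
$$\frac1{\psi_1(z)}=1+\frac1{z^q-1}+\frac1{z^r-1}$$
has negative imaginary part. Hence $\operatorname{Im}\psi_1>0$.

For the second, let $0<\gamma<1$ and $w=z^\gamma$. Then
$$\frac{d}{d\gamma}\arg(z^\gamma-1)=\frac1\gamma\operatorname{Im}\frac{w\log w}{w-1},$$
$$\frac{w\log w}{w-1}=\int_0^1\frac{w\,ds}{sw+1-s}=\log w+\int_0^1\frac{ds}{sw+1-s}.$$
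The first integral has positive imaginary part, and the second has negative imaginary part. So the derivative lies in $(0,\theta)$.

Integrating over $\gamma\in[q,p]$ shows that $(z^p-1)/(z^q-1)$ has argument in $(0,r\theta)$. The factor $1-z^{-r}$ is a sum of two numbers with arguments $0$ and $\pi-r\theta$, so its argument lies in $(0,\pi-r\theta)$. Therefore $\operatorname{Im}\psi_2>0$. ∎

### C. Proof of Lemma 3

Let $f_{t,\ell}$ be the periodization of $f_t$ over $\ell\mathbb Z^d$, viewed as a density on the cube $\Omega=[-\ell/2,\ell/2]^d$. Since $\hat f_t(x)=e^{-t\|x\|^2}\hat f(x)$, the matrix $nG_t$ is multilevel Toeplitz with continuous symbol $\ell^df_{t,\ell}$.

By Szegő's distribution theorem [19], for every continuous $\Psi$,
$$\frac1n\operatorname{tr}\Psi(nG_t)\longrightarrow\ell^{-d}\int_\Omega\Psi(\ell^df_{t,\ell})\qquad(m\to\infty).$$
Take $\Psi(x)=x^\alpha$, or $\Psi(x)=x\log x$ if $\alpha=1$. This gives $S(t)-\log n+d\log\ell\to h_\alpha(f_{t,\ell})$.

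Since $f_t$ is Schwartz, $\sup_\Omega|f_{t,\ell}-f_t|$ decays faster than any power of $\ell$. Both choices of $\Psi$ vanish at $0$ and are Hölder continuous on bounded intervals. Hence $h_\alpha(f_{t,\ell})\to h_\alpha(f_t)$ as $\ell\to\infty$. ∎
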